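\documentclass[a4paper,UKenglish]{lipics-v2021}

\newcommand{\wcla}[2]{{}_{(#1)}\,#2}
\newcommand{\xor}{\oplus}
\newcommand{\cost}{\mathit{Cost}}
\newcommand{\size}{\mathit{Size}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}

\title{How Many XOR Constraints Does a Clause Need?}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
\nolinenumbers

\begin{document}
\maketitle

\begin{abstract}
Ans\'otegui and Levy gave a gadget that translates a clause of $k\geq 2$ literals into $3(k-1)$ weighted XOR constraints of at most two variables. We prove that no Max2XOR gadget for one clause has fewer constraints, whatever its weights and its number of auxiliary variables. We also show how much longer constraints help. With at most three variables per constraint, $2k+O(\sqrt k)$ constraints suffice. With no restriction on length, the minimum is $3k/\log_2 3+O(\sqrt{k\log k})$, about $1.893\,k$.
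\end{abstract}

\section{Introduction}

A clause $x_1\vee\cdots\vee x_k$ cannot be written as a conjunction of parity constraints when $k\geq2$, but it can be written as an optimization problem over them. For instance, the assignments that satisfy as many as possible of $x=1$, $y=1$ and $x\xor y=1$ are the three models of $x\vee y$. A translation of this kind, possibly with weights and auxiliary variables, is called a gadget. Ans\'otegui and Levy~\cite{AL22} observe that the direct translation of a clause into MaxXOR has $2^k-1$ constraints. They bring this number down to $3(k-1)$, using only constraints of at most two variables (Max2XOR), by gluing $k-1$ triangles along a binary tree. In later work on quantum annealers, where a binary constraint occupies a physical coupler, they list sparsity among the goals in the design of gadgets~\cite{AL24}.

We ask how far the number of constraints can be reduced. Let $\size_d(k)$ be the minimum number of constraints, each of at most $d$ variables, in a gadget for a clause of $k\geq2$ literals. Let $\size(k)$ be the minimum when the length of the constraints is free. Weights and auxiliary variables are unrestricted in both cases. We prove that
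\[
\begin{array}{l}
\size_2(k)=3(k-1),\\[1mm]
\size_3(k)\leq 2k+O(\sqrt k),\\[1mm]
\dfrac{3k}{\log_2 3}-1\ \leq\ \size(k)\ \leq\ \dfrac{3k}{\log_2 3}+O(\sqrt{k\log k}).
\end{array}
\]
Thus the gadget of~\cite{AL22} has exactly optimal size for every $k$. It can be beaten as soon as ternary constraints are allowed, but asymptotically never by more than a factor $\log_2 3$.

Earlier optimality results concern other measures. Trevisan et al.~\cite{TSSW} optimize the weights of a gadget for a fixed constraint by linear programming. This does not bound the number of constraints, since one constraint may carry any weight. A Max2XOR gadget for a clause is also essentially a quadratization of a positive monomial~\cite{ABCG}. For these, Boros, Crama and Rodr\'iguez-Heck~\cite{BCR} proved that the minimum number of auxiliary variables is $\lceil\log_2k\rceil-1$, by a construction with $\Theta(k^2)$ quadratic terms. We know of no earlier tight bound on the number of quadratic terms. Our proof shows that the $3k-5$ terms of Rosenberg's substitution~\cite{Ros} are the minimum. The analogous question for CNF encodings, where one counts clauses, is studied in~\cite{KSV,KPS}.

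In Section~\ref{sec:two} we prove the lower bound for Max2XOR. The proof starts like a gate elimination argument~\cite{Sch} and continues with linear algebra and submodularity. In Section~\ref{sec:upper} we construct the smaller gadgets. In Section~\ref{sec:lower} we prove the matching lower bound for MaxXOR, by counting the optimal solutions of a MaxXOR problem.

\section{Preliminaries}

We follow the notation of~\cite{AL22}. An \emph{XOR constraint} is an equation $L=c$, where $L$ is a sum of variables modulo $2$ and $c\in\{0,1\}$. We write $\wcla{w}{L=c}$ to give it a weight $w>0$; the default weight is one. A \emph{MaxXOR problem} $P$ is a finite multiset of weighted XOR constraints, and its \emph{size} is the number of constraints. It is a \emph{Max$d$XOR problem} if no constraint has more than $d$ variables. The \emph{cost} of an assignment is the total weight of the constraints that it falsifies. The minimum cost is $\cost(P)$, and the assignments that attain it are \emph{optimal}. Our constructions have rational weights, and our lower bounds hold for real weights.

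\begin{definition}
Let $X$ be a set of variables, called \emph{inputs}, and let $R\subseteq\{0,1\}^X$. A problem $P$ \emph{expresses} $R$ if the restrictions to $X$ of its optimal assignments are exactly the elements of $R$. The other variables of $P$ are \emph{auxiliary}.
\end{definition}

An $(\alpha,\beta)$-gadget for a clause, in the sense of~\cite{AL22}, is a problem of total weight $\beta$ with the following property. The largest weight satisfied by an extension of an assignment to the inputs is $\alpha$ if this assignment satisfies the clause, and $\alpha-1$ otherwise. Such a problem expresses the clause. Conversely, a clause has only one falsifying assignment, so a problem that expresses it becomes a gadget after its weights are rescaled. We therefore call any problem that expresses a clause a \emph{gadget} for it.

Negating an input only changes right-hand sides, so we consider the clause $x_1\vee\cdots\vee x_k$. Substituting $0$ for an input shows that $\size_d(k)$ and $\size(k)$ are nondecreasing in $k$. We will also use that costs add up: if several problems have private auxiliary variables, and the conjunction of the relations they express is satisfiable, then their union expresses this conjunction.

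\begin{lemma}[Ans\'otegui and Levy~\cite{AL22}]\label{lem:tree}
For $k\geq2$, a clause of $k$ literals has a Max2XOR gadget with $3k-5$ binary constraints and two unary constraints.
\end{lemma}

\section{A Lower Bound for Max2XOR}\label{sec:two}

The cost of a Max2XOR problem is a multilinear real polynomial of degree at most two in $0/1$ variables. We work with an arbitrary such polynomial $H$. Its \emph{graph} has the variables as vertices, with an edge $uv$ whenever $uv$ has a nonzero coefficient. Its \emph{ground states} are the assignments that minimize it. We say that $H$ \emph{encodes the clause} on a set $X$ of $k\geq 1$ inputs if the restrictions to $X$ of its ground states are exactly the nonzero vectors.

A ground state is \emph{over} its restriction to $X$. We write $e_x$ for the vector whose only $1$ is at $x$. For $Y\subseteq X$, we say that $Y=0$ \emph{forces} a variable if that variable has the same value in all ground states that vanish on $Y$. A \emph{block} is a connected component of the subgraph induced by the auxiliary variables.

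Our aim is to show that an encoding has at least $3k-5$ edges. Suppose that there is a counterexample. We call it \emph{minimal} if it minimizes first $k$, then the number of edges, and then the number of variables. We have $k\geq3$. Indeed, the bound is vacuous for $k=1$, and without edges the ground states form a product set, which rules out $k=2$.

\subsection{The Neighbors of an Input}

\begin{lemma}\label{lem:basic}
In a minimal counterexample $H$, the following hold.
\begin{enumerate}
\item Every auxiliary variable has degree at least $3$.
\item Some block is adjacent to all the inputs.
\item Let $\emptyset\neq Y\subsetneq X$, and let $U$ be a set of variables with $U\cap X=Y$. Suppose that some assignment to $U$, vanishing on $Y$, extends to a ground state together with each nonzero assignment to $X\setminus Y$. Then fewer than $3|Y|$ edges meet $U$.
\end{enumerate}
\end{lemma}

\begin{proof}
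For the first statement, minimize $H$ over an auxiliary variable of degree at most $2$. The terms containing it are replaced by a function of at most two variables. This gives an encoding with fewer variables and no more edges.

For the second, minimize $H$ over all the auxiliary variables. The result is $c+\Delta\prod_{x\in X}(1-x)$ with $\Delta>0$, which has degree $k\geq3$. It is also the sum of a quadratic polynomial and, for each block, a function of the inputs adjacent to that block. One of these functions must involve all $k$ inputs.

For the third, substitute the given assignment into $H$. The result encodes the clause on $X\setminus Y$, so at least $3(k-|Y|)-5$ edges avoid $U$. There are at most $3k-6$ edges in total.
\end{proof}

The third statement applies, in particular, when $U$ consists of $Y$ and some auxiliary variables forced by $Y=0$.

For an input $x$, let $h_x$ be its coefficient in $H$. This is an affine function of the neighbors of $x$. In a ground state, $x=1$ implies $h_x\leq0$, and $x=0$ implies $h_x\geq0$. In a ground state over $e_x$ we have $h_x<0$, since otherwise resetting $x$ would give a ground state over $0$.

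\begin{lemma}\label{lem:inputs}
In a minimal counterexample, every input $x$ has exactly two neighbors, both auxiliary. Write $h_x=c_x-w_x\ell_x-w'_x\ell'_x$, where $\ell_x,\ell'_x$ are literals of these neighbors and $w_x,w'_x>0$. Then, in every ground state:
\begin{enumerate}
\item $x=\ell_x$ or $x=\ell'_x$;
\item unless $\ell_x=\ell'_x=1$, resetting $x$ to $0$ gives a ground state.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic}, every input has degree at most $2$ and has an auxiliary neighbor. Moreover, $x=0$ forces no auxiliary variable $a$, because at least three edges meet $\{x,a\}$.

Suppose that $x$ has only one auxiliary neighbor $a$. Let $Y$ consist of $x$ and its other neighbor, if there is one. When $Y=0$, the function $h_x$ is negative for one value of $a$, so $Y=0$ forces $a$. Hence $Y$ has two elements $x,y$. By the same argument, $Y=0$ forces the unique auxiliary neighbor $a'$ of $y$. If $a\neq a'$, then at least $1+3+3-1=6$ edges meet $\{x,y,a,a'\}$, contrary to Lemma~\ref{lem:basic}(3).

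So $a=a'$. Complementing $a$ if necessary, assume that its forced value is $0$. The polynomial $H'=\min_{x,y}H$ is quadratic and has three fewer edges than $H$. We claim that it encodes the clause on $\{a\}\cup Z$, where $Z=X\setminus\{x,y\}$. This contradicts the minimality of $k$.

To see the claim, let $O$ be the set of values of $(x,y)$ that minimize the terms containing $x$ or $y$ when $a=0$. It contains $(0,0)$. It misses some pair $q$, because the coefficient of $xy$ is nonzero. No ground state has $a=0$ and $Z=0$, since we could then reset $(x,y)$ to $(0,0)$. Hence a ground state over $e_x$ has $a=1$ and $Z=0$. For each nonzero assignment $z$ to $Z$, a ground state over $(0,0,z)$ has $a=0$, and a ground state over $(q,z)$ has $a=1$. This proves the claim.

Thus $x$ has two auxiliary neighbors. The minimum of $h_x$ is negative and is attained at $(\ell_x,\ell'_x)=(1,1)$. If $h_x$ were negative at $(1,0)$ or $(0,1)$, then $x=0$ would force a neighbor. So $h_x$ is nonnegative at these two points, and positive at $(0,0)$. Both statements follow.
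\end{proof}

The next lemma plays the role of Tarsi's lemma for minimally unsatisfiable formulas~\cite{AhL}.

\begin{lemma}\label{lem:hall}
In a minimal counterexample, every set $Y$ of inputs has at least $|Y|$ neighbors.
\end{lemma}

\begin{proof}
The function $f_x=\ell_x+\ell'_x-1$ is a linear form in the two quantities $a-1/2$, where $a$ is a neighbor of $x$. It suffices to show that these forms are linearly independent over the reals.

Otherwise $\sum_x\lambda_xf_x=0$, with some $\lambda_x>0$. Take a ground state in which $x=1$ exactly when $\lambda_x>0$. By Lemma~\ref{lem:inputs}(1), every term $\lambda_xf_x$ is nonnegative in this state, so all of them vanish. Hence $\ell_x\neq\ell'_x$ whenever $x=1$. By Lemma~\ref{lem:inputs}(2), we can reset these inputs one at a time and reach a ground state over $0$, a contradiction.
\end{proof}

\subsection{The Blocks}

We now have $2k$ edges at the inputs and at least $k$ auxiliary variables. It remains to show that these variables cannot be scattered over many blocks. We write $u^+=\max(u,0)$ and $\partial_x\Phi=\Phi|_{x=1}-\Phi|_{x=0}$.

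\begin{lemma}\label{lem:blocks}
In a minimal counterexample, every block is adjacent to all the inputs.
\end{lemma}

\begin{proof}
Let $C$ be a block adjacent to all the inputs. Let $D$ be another block, and let $Y$ be the set of inputs adjacent to $D$. We have $Y\neq\emptyset$, since otherwise $D$ could be deleted. Suppose that $Y\neq X$.

Each $y\in Y$ has one neighbor in $C$ and one in $D$. Name its literals so that $\ell_y$ is the one in $C$. Then
\[
H=H_D-\sum_{y\in Y}w_y\,y\,\ell_y+H',
\]
where $H_D$ involves only variables of $Y\cup D$, and $H'$ involves none of them. Let $\Phi:\{0,1\}^Y\to\mathbb R$ be the minimum of $H_D$ over the variables of $D$. In a ground state, the values on $Y$ minimize $\Phi-\sum_yw_yy\ell_y$. Any other minimizer also gives a ground state, after a change on $D$. In a ground state over $e_y$, the zero vector is therefore not a minimizer, and so
\begin{equation}\label{eq:critical}
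\Phi(e_y)-w_y<\Phi(0)\qquad\mbox{for all $y\in Y$.}
\end{equation}
It follows that $Y=0$ forces $\ell_y=0$ for every $y\in Y$.

\emph{Step 1: $D$ is a tree, and two inputs of $Y$ share their literal in $C$.}
Let $B$ be the set of neighbors of $Y$ in $C$, and let $m_D$ be the number of edges inside $D$. Lemma~\ref{lem:basic}(3) applies to $U=Y\cup B\cup D$, with the forced values on $B$ and with values on $D$ that minimize $H_D$ at $Y=0$.

The set $U$ meets the $2|Y|$ edges at $Y$, the $m_D$ edges inside $D$, and at least $|B|$ others. For the latter, choose an input $x_0\notin Y$ and a spanning tree of $C\cup\{x_0\}$ rooted at $x_0$, and take the edges from the vertices of $B$ to their parents. Together with Lemma~\ref{lem:hall}, this gives
\[
m_D+|B|<|Y|\leq|D|+|B|.
\]
Hence $D$ is a tree, and two inputs $x,x'\in Y$ have the same neighbor in $C$. Their literals $\ell_x$ and $\ell_{x'}$ are both forced to $0$, so they are the same literal $\ell$. Put $w=w_x$ and $w'=w_{x'}$, and assume that $w\geq w'$.

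\emph{Step 2: the dependence of $\Phi$ on $x$ and $x'$.}
Fix an assignment $z$ to $Y\setminus\{x,x'\}$, and set the inputs outside $Y$ to $1$. Then the minimum of $H$ over the auxiliary variables is the same for all four values of $(x,x')$. This minimum has the form
\[
\Phi(x,x',z)+\min\{m_0,\ m_1-wx-w'x'\},
\]
where $m_j$ is the minimum of the remaining terms subject to $\ell=j$, and depends only on $z$. With $\theta(z)=m_1-m_0$, we obtain
\begin{equation}\label{eq:hinge}
\Phi(x,x',z)=c(z)+\bigl(wx+w'x'-\theta(z)\bigr)^+.
\end{equation}
Inequality~(\ref{eq:critical}) for $x$ gives $\theta(0)>0$. A ground state over $e_x$ has $\ell=1$ by Lemma~\ref{lem:inputs}(2), and it is not improved by setting $x'=1$. Hence $\Phi(1,1,0)-\Phi(1,0,0)\geq w'$, which gives $\theta(0)\leq w$. Substituting $0<\theta(0)\leq w$ in~(\ref{eq:hinge}), we find that
\begin{equation}\label{eq:super}
\partial_x\partial_{x'}\Phi>0\qquad\mbox{at $z=0$.}
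\end{equation}

\emph{Step 3: $\partial_{x'}\Phi$ does not depend on $z$.}
The graph of $H_D$ is the tree $D$ with the inputs of $Y$ attached as leaves. By complementing some variables we can make all its quadratic coefficients negative, so that it becomes submodular. Minimizing over some of the variables preserves submodularity. Hence there are signs $\eta_y=\pm1$ such that $\eta_y\eta_{y'}\,\partial_y\partial_{y'}\Phi\leq0$ everywhere, for all distinct $y,y'\in Y$. By~(\ref{eq:super}), $\eta_x=-\eta_{x'}$. So, for a third input $y\in Y$, the functions $\partial_y\partial_x\Phi$ and $\partial_y\partial_{x'}\Phi$ cannot take nonzero values of the same sign.

On the other hand, fix $j\in\{0,1\}$. By~(\ref{eq:hinge}), the value of $\partial_{x'}\Phi$ at $x=j$ is a nonincreasing function of $\theta$ that varies only on the interval $[jw,\,jw+w']$. The value of $\partial_x\Phi$ at $x'=j$ is a nonincreasing function of $\theta$ that is strictly decreasing on $[jw',\,jw'+w]$. Since $w\geq w'$, the second interval contains the first. So, if flipping a coordinate $y$ of $z$ changed the first value, it would change the second in the same direction. We have just excluded this.

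\emph{Step 4: the contradiction.}
By Step 3 and~(\ref{eq:super}), $\Phi=\Phi|_{x'=0}+x'(\lambda+\nu x)$ for constants $\lambda$ and $\nu>0$. Replace $H_D$ by $H_D|_{x'=0}+x'(\lambda+\nu x)$. This preserves $\Phi$, so the result still encodes the clause. In the graph, the edge from $x'$ to $D$ is replaced by the edge $xx'$. We obtain a minimal counterexample with two adjacent inputs, contrary to Lemma~\ref{lem:inputs}.
\end{proof}

\begin{theorem}\label{thm:two}
Let $k\geq2$. Every quadratic polynomial that encodes a clause of $k$ literals has at least $3k-5$ quadratic terms. Every Max2XOR gadget for such a clause has at least $3k-5$ binary constraints, and at least $3(k-1)$ constraints in total. In particular, $\size_2(k)=3(k-1)$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:inputs} and~\ref{lem:blocks}, a minimal counterexample has at most two blocks. By Lemma~\ref{lem:hall}, they contain at least $k$ variables, hence at least $k-2$ edges. With the $2k$ edges at the inputs, this makes at least $3k-2$ edges. So there is no counterexample. The bound on binary constraints follows by considering the cost function of the gadget.

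Now take a gadget of minimum size. Complementing all the variables preserves the truth value of every binary constraint. If there were no unary constraint, complementing an optimal assignment over $(1,\dots,1)$ would give one over $0$. If there were exactly one, say $v=c$, then every optimal assignment would satisfy it, since otherwise its complement would be better. As $k\geq2$, the variable $v$ would be auxiliary, and substituting $c$ for it would give a smaller gadget. So there are at least two unary constraints. Lemma~\ref{lem:tree} gives the matching upper bound.
\end{proof}

\begin{remark}
A quadratization of $x_1\cdots x_k$ is a quadratic polynomial whose minimum over the auxiliary variables equals this monomial. After its inputs are complemented, it encodes a clause, so it has at least $3k-5$ quadratic terms. Rosenberg's method~\cite{Ros} attains this number: it makes $k-2$ substitutions with three quadratic terms each, and leaves one final product.
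\end{remark}

\section{Smaller Gadgets with Longer Constraints}\label{sec:upper}

Arrange the inputs in a matrix. The matrix is nonzero exactly when there is a nonzero vector $g$ that equals one of its rows. The condition $g\neq0$ is then tested only once, for all the rows together. What remains for each row is an equality test that can be switched off, and this is cheaper than a clause. The arrangement is reminiscent of Chen's product encoding of the at-most-one constraint~\cite{Chen}.

\subsection{A Product Translation}

\begin{definition}
A \emph{cover} of dimension $b\geq1$ is a problem $Q=\{\wcla{w_j}{L_j=c_j}\}_{j=1,\dots,n}$ with distinguished variables $y=(y_1,\dots,y_b)$ such that:
\begin{enumerate}
\item every value of $y$ extends to an optimal assignment;
\item every assignment with $L_1=\cdots=L_n=0$ has $y=0$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:product}
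If there is a cover of dimension $b\geq2$ and size $n$, then for every $m\geq2$,
\[
\size(mb)\leq m(n+1)+3(m+b-2).
\]
\end{lemma}

\begin{proof}
Let $Q$ be the cover and $W=\cost(Q)$. We have $W>0$. Otherwise, the sum of two optimal assignments with different values of $y$ would violate the second condition. For a new variable $f$, define
\[
Q^f=\{\wcla{w_j}{L_j\xor c_jf=c_j}\}_{j=1,\dots,n}\ \cup\ \{\wcla{W}{f=0}\}.
\]
When $f=0$, this is $Q$, and its minimum cost is $W$ for every $y$. When $f=1$, the last constraint costs $W$ and the others read $L_j=0$. They can all be satisfied if and only if $y=0$. Hence $Q^f$ expresses $f\to(y=0)$.

Divide the $mb$ inputs into rows $r_1,\dots,r_m$ of length $b$. Introduce auxiliary variables $g=(g_1,\dots,g_b)$ and $f_1,\dots,f_m$. For each $i$, take a copy of $Q^{f_i}$ with private auxiliary variables, and substitute $r_i\xor g$ for $y$. Add the gadgets of Lemma~\ref{lem:tree} for $g_1\vee\cdots\vee g_b$ and $f_1\vee\cdots\vee f_m$. The union expresses
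\[
g\neq0\ \wedge\ \bigvee_if_i\ \wedge\ \bigwedge_i\bigl(f_i\to r_i=g\bigr).
\]
Suitable values of $g$ and the $f_i$ exist exactly when some row is nonzero.
\end{proof}

\begin{theorem}\label{thm:three}
For $m,b\geq2$, we have $\size_3(mb)\leq2mb+4m+3b-6$. Hence $\size_3(k)\leq2k+O(\sqrt k)$.
\end{theorem}

\begin{proof}
The $2b$ constraints $y_j=0$ and $y_j=1$, for $j=1,\dots,b$, form a cover. With this cover, the $i$th row $(x_{i1},\dots,x_{ib})$ contributes
\[
\{x_{ij}\xor g_j=0,\ \ x_{ij}\xor g_j\xor f_i=1\}_{j=1,\dots,b}\ \cup\ \{\wcla{b}{f_i=0}\}
\]
to the gadget of Lemma~\ref{lem:product}. No constraint has more than three variables. For the second statement, take $m=b=\lceil\sqrt k\,\rceil$.
\end{proof}

\begin{example}
With $m=5$ and $b=9$, a clause of $45$ literals gets a Max3XOR gadget of size $131$. By Theorem~\ref{thm:two}, every Max2XOR gadget for it has size at least $132$.
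\end{example}

\subsection{A Smaller Cover}

The previous cover spends two constraints on two optimal assignments. A triangle spends three constraints on three optimal assignments, which is a better rate. We convert this rate into a cover by linear hashing, followed by the usual greedy argument for covering codes~\cite{Coh}.

\begin{lemma}\label{lem:cover}
For every $b\geq1$, there is a cover of dimension $b$ and size $3\lceil b/\log_23\rceil+2\lfloor\log_2b\rfloor+2$.
\end{lemma}

\begin{proof}
Let $t=\lceil b/\log_23\rceil$, and take $t$ disjoint triangles $\{z_i=1,\ z'_i=1,\ z_i\xor z'_i=1\}$. Their optimal assignments form a set $\Omega\subseteq\mathbb F_2^{2t}$ with $|\Omega|=3^t\geq2^b$. For a random linear map $\phi:\mathbb F_2^{2t}\to\mathbb F_2^b$, the expected number of ordered pairs in $\Omega^2$ with equal images is at most
\[
|\Omega|+|\Omega|^22^{-b}\leq2|\Omega|^22^{-b}.
\]
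By the Cauchy--Schwarz inequality, some $\phi$ has $|\phi(\Omega)|\geq2^{b-1}$.

If a set $S$ misses a fraction $\varepsilon$ of $\mathbb F_2^b$, then $S\cup(S\xor v)$ misses a fraction $\varepsilon^2$ on average over $v$. Start from $\phi(\Omega)$, and make the best choice of $v$ a total of $r=\lfloor\log_2b\rfloor+1$ times. The fraction still missed is at most $2^{-2^r}<2^{-b}$, so it is zero. Let $v_1,\dots,v_r$ be the chosen vectors. Add variables $u_1,\dots,u_r$ with the constraints $u_i=0$ and $u_i=1$. The linear map
\[
y=\phi(z,z')\xor u_1v_1\xor\cdots\xor u_rv_r
\]
sends the optimal assignments onto $\mathbb F_2^b$. In particular it is surjective, so an invertible linear change of variables turns its $b$ coordinates into variables. XOR constraints remain XOR constraints under this change. Finally, only the zero assignment makes all the left-hand sides vanish.
\end{proof}

\begin{theorem}\label{thm:upper}
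$\size(k)\leq 3k/\log_23+O(\sqrt{k\log k})$.
\end{theorem}

\begin{proof}
For large $k$, combine Lemmas~\ref{lem:product} and~\ref{lem:cover} with $b=\lceil\sqrt{k\log_2k}\,\rceil$ and $m=\lceil k/b\rceil$. Since $k\leq mb\leq k+b$, the size is at most $3k/\log_23+O(b+m\log b)$.
\end{proof}

\section{A Lower Bound for MaxXOR}\label{sec:lower}

We now show that no problem has a better rate than the triangle. For a MaxXOR problem $P$, let $\F(P)$ be the family of the sets of constraints falsified by its optimal assignments.

\begin{lemma}\label{lem:tent}
If $A,B,B'\in\F(P)$ and $A\subseteq B\cup B'$, then $B\cap B'\subseteq A$.
\end{lemma}

\begin{proof}
The sum of three assignments that falsify $A$, $B$ and $B'$ falsifies their symmetric difference $D$. Since $A\subseteq B\cup B'$, the indicator functions satisfy $1_A+1_D\leq1_B+1_{B'}$. The inequality is strict at every element of $(B\cap B')\setminus A$. If there were such an element, $D$ would weigh less than $\cost(P)$.
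\end{proof}

The configurations excluded by this lemma are known in hypergraph Tur\'an theory. Chao and Yu~\cite{CY} determined the Tur\'an density of the uniform families that avoid them, and Liu~\cite{Liu} found the extremal families on sufficiently large ground sets. For a problem of size $N$, the former result leads to $|\F(P)|\leq e^{N/e}$, which falls slightly short of the bound $3^{N/3}$ that we need. We give a direct proof of the latter bound. Like~\cite{CY}, and like Radhakrishnan's proof of Bregman's theorem~\cite{Rad}, it reveals a set in random order.

We use two standard facts. Let $\U$ be a nonempty family of subsets of a finite set $A$, closed under supersets. A \emph{$p$-random} set contains each element independently with probability $p$. Let $\mu(p)$ be the probability that a $p$-random subset of $A$ is in $\U$. Let $I_a(p)$ be the probability that, for a $p$-random $S\subseteq A\setminus\{a\}$, we have $S\notin\U$ and $S\cup\{a\}\in\U$.
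\begin{enumerate}
\item[(F1)] The function $\ln\mu(p)/\ln p$ is nonincreasing on $(0,1)$~\cite[Theorem 2.38]{Gri}.
\item[(F2)] We have $\mu'=\sum_aI_a$ and $2\mu(1-\mu)\leq p(1-p)\sum_a(I_a+I_a^2)$.
\end{enumerate}
The identity in (F2) is the Margulis--Russo formula. For the inequality, the $p$-biased Fourier coefficients of the indicator $f$ of $\U$ satisfy $\sum_{S\neq\emptyset}\hat f(S)^2=\mu(1-\mu)$, $\sum_{S\ni a}\hat f(S)^2=p(1-p)I_a$ and $\hat f(\{a\})^2=p(1-p)I_a^2$~\cite[Section 8.4]{OD}. Summing the last two identities over $a$ counts every nonempty $S$ at least twice.

A family is \emph{intersecting} if any two of its members, distinct or not, meet. A maximal intersecting family on $A\neq\emptyset$ is closed under supersets and contains exactly one set from each complementary pair. Given such a family $\U$ and times $(t_a)_{a\in A}$, its \emph{lifetime} $\tau$ is the least $t\geq 0$ such that $\{a:t_a>t\}\notin\U$.

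\begin{lemma}\label{lem:life}
Let $\U$ be a maximal intersecting family on $A\neq\emptyset$. Let the times $t_a$ be independent and exponentially distributed, with rates $d_a\geq8/3$. Then $\E\tau\leq3/8$. Moreover, $\U$ has at least one of the following properties:
\begin{enumerate}
\item there is an $a\in A$ such that $\E\tau\leq1/3$ for all such rates with $d_a=3$;
\item $\E\tau\leq29/80$ for all such rates.
\end{enumerate}
\end{lemma}

\begin{proof}
Raising a rate cannot increase $\E\tau$, so we may take the rates as small as allowed. We have $\mu(p)+\mu(1-p)=1$. Hence $\mu(1/2)=1/2$, and (F1) gives $\mu(p)\leq p$ for $p\leq1/2$. When all the rates are $8/3$, the substitution $p=e^{-8t/3}$ in $\E\tau=\int_0^\infty\Pr[\tau>t]\,dt$ gives
\begin{equation}\label{eq:life}
\frac83\,\E\tau=\int_0^1\frac{\mu(p)}p\,dp
=1-\int_0^{1/2}\Bigl(1-\frac{\mu(p)}p\Bigr)\frac{1-2p}{1-p}\,dp\leq1.
\end{equation}
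This proves the first claim.

Let $v_a(p)$ be the probability that a $p$-random subset of $A\setminus\{a\}$ is in $\U$. By complementation, this subset together with $a$ is in $\U$ with probability $1-v_a(1-p)$. Define
\[
K(p)=\frac{9(1-p)}{8p}-(1-p)^{1/8}=(1-p)^{1/8}\Bigl(\frac{9(1-p)^{7/8}}{8p}-1\Bigr).
\]
The last factor is decreasing, positive at $1/2$ and negative at $2/3$. So, on $(0,1)$, the function $K$ changes sign exactly once, from positive to negative, at a point $p_0\in(1/2,2/3)$. There are two cases.

Suppose first that $v_a(p_0)\leq p_0^2$ for some $a$. Give $a$ the rate $3$ and the other elements the rate $8/3$. With $p=e^{-8t/3}$,
\[
\Pr[\tau>t]=p^{9/8}\bigl(1-v_a(1-p)\bigr)+(1-p^{9/8})\,v_a(p).
\]
Integrating, and using $1-p^{9/8}\leq\frac98(1-p)$, we get
\[
\E\tau=\frac13+\frac38\int_0^1v_a(p)\Bigl(\frac{1-p^{9/8}}p-(1-p)^{1/8}\Bigr)dp
\leq\frac13+\frac38\int_0^1v_a(p)K(p)\,dp.
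\]
If $v_a$ is identically zero, the first property follows. Otherwise write $v_a(p_0)=p_0^\kappa$, where $\kappa\geq2$. By (F1), for $p\leq p_0$ we have $v_a(p)\leq p^\kappa\leq p_0^{\kappa-2}p^2$, and both inequalities are reversed for $p\geq p_0$. Therefore
\[
\int_0^1v_a(p)K(p)\,dp\leq p_0^{\kappa-2}\int_0^1p^2K(p)\,dp=p_0^{\kappa-2}\Bigl(\frac3{16}-\frac{1024}{3825}\Bigr)<0,
\]
and again the first property holds.

Suppose now that $v_a(p_0)>p_0^2>1/4$ for every $a$. For $p\leq1/3$, we have $I_a(p)\leq1-v_a(1-p)\leq3/4$. By (F2) and $1-\mu\geq1-p$, it follows that $\mu'/\mu\geq8/(7p)$. Integrating from $p$ to $1/3$, and using $\mu(1/3)\leq1/3$, gives $\mu(p)\leq p\,(3p)^{1/7}$. The integral subtracted in~(\ref{eq:life}) is then at least
\[
\int_0^{1/3}\bigl(1-(3p)^{1/7}\bigr)(1-2p)\,dp=\frac{37}{1080}>\frac1{30}.
\]
Hence $\E\tau\leq\frac38\cdot\frac{29}{30}=\frac{29}{80}$.
\end{proof}

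\begin{lemma}\label{lem:count}
Every MaxXOR problem $P$ of size $N$ satisfies $|\F(P)|\leq3^{N/3}$.
\end{lemma}

\begin{proof}
Write $\F=\F(P)$. If $\emptyset\in\F$, then $\F=\{\emptyset\}$, so assume otherwise. Give the $N$ constraints independent exponential times of rate $1$, and examine them in order of time. Keep a constraint if, together with those already kept, it is contained in a member of $\F$. The final set is contained in some $B\in\F$, and no element of $B$ can have been rejected, so the final set is $B$. It suffices to show that each $A\in\F$ is obtained with probability $\pi_A\geq3^{-N/3}$.

Fix $A$. For each constraint $i\notin A$, consider the family
\[
\bigl\{S\subseteq A\ :\ (A\setminus S)\cup\{i\}\subseteq B\mbox{ for some }B\in\F\bigr\}.
\]
It is intersecting by Lemma~\ref{lem:tent}. Extend it to a maximal intersecting family $\U_i$ on $A$, and let $\tau_i$ be the lifetime of $\U_i$. If $t_i>\tau_i$ for all $i\notin A$, then, by induction along the order, exactly the elements of $A$ are kept. Conditioning on $(t_a)_{a\in A}$ gives
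\[
\pi_A\geq\E\exp\Bigl(-\sum_{i\notin A}\tau_i\Bigr).
\]
Now change the rate of each $t_a$, $a\in A$, from $1$ to $d_a$, and write $\E_d$ for the new expectation. The density of the old measure with respect to the new one is $\prod_ad_a^{-1}e^{(d_a-1)t_a}$. Jensen's inequality yields
\begin{equation}\label{eq:jensen}
-\ln\pi_A\leq\sum_{a\in A}\Bigl(\ln d_a-1+\frac1{d_a}\Bigr)+\sum_{i\notin A}\E_d\,\tau_i.
\end{equation}

Whenever $\U_i$ has the first property of Lemma~\ref{lem:life}, attach $i$ to one element $a$ that witnesses it. Let $n_a$ be one plus the number of constraints attached to $a$. Choose $d_a=3$ if $n_a\geq3$, and $d_a=8/3$ otherwise. In both cases, a constraint $i$ attached to $a$ has $\E_d\,\tau_i\leq1/d_a$. So $a$ and its attached constraints contribute at most $\ln d_a-1+n_a/d_a$ to~(\ref{eq:jensen}). This is at most $n_a(\ln3)/3$:
\[
\begin{array}{ll}
n_a=1: & \ln(8/3)-5/8<0.356<(\ln3)/3,\\[1mm]
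n_a=2: & \ln(8/3)-1/4<0.731<2(\ln3)/3,\\[1mm]
n_a\geq3: & n_a(\ln3)/3-(\ln3-1+n_a/3)=(\ln3-1)(n_a/3-1)\geq0.
\end{array}
\]
Each unattached constraint $i\notin A$ contributes at most $29/80<(\ln3)/3$. Altogether, $-\ln\pi_A\leq N(\ln3)/3$.
\end{proof}

\begin{theorem}\label{thm:lower}
For $k\geq2$, every MaxXOR gadget for a clause of $k$ literals has at least $3\log_3(2^k-1)\geq3k/\log_23-1$ constraints.
\end{theorem}

\begin{proof}
Let $P$ be the gadget and $N$ its size. Suppose that two optimal assignments, with input values $\xi\neq\xi'$, falsify the same constraints. Their sum makes all the left-hand sides vanish. Adding this sum to an optimal assignment with input values $\xi\xor\xi'$ gives an optimal assignment with input values $0$, which is impossible. Hence $2^k-1\leq|\F(P)|\leq3^{N/3}$ by Lemma~\ref{lem:count}. The last inequality of the statement follows from $2^k-1\geq\frac34\,2^k$.
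\end{proof}

\section{Conclusions}

The gadget of Ans\'otegui and Levy has the fewest constraints of any Max2XOR gadget for a clause. For unrestricted MaxXOR, Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the optimal number of constraints per literal tends to $3/\log_23$.

For Max3XOR we have only located this number, asymptotically, between $3/\log_23$ and $2$. Our lower bounds also concern one clause at a time. They leave open how much a reduction can save by sharing auxiliary variables among the clauses of a formula.

\end{document}
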